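\documentclass[10pt,a4paper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\real}{Re}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{pf}[1]{\par\medskip\noindent\textit{Proof of #1:} }{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{The Exact Phase Transition of Blind Phase Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
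\maketitle

\begin{abstract}
We study $M$ Gaussian sensors, each with an unknown phase shift, that measure $L\ge2$ unknown signals in $\CC^N$, and we show that calibration has a sharp transition at $ML=N$. For fixed $L$ and unstructured signals, no estimator correlates with the phases below this line, and a spectral estimator does above it. For nearly orthonormal $K$-sparse signals with $K=o(N)$, a polynomial-time algorithm recovers phases and signals exactly once $M\ge(1+\eps)\max\{N/L,\,K\log(N/K)\}$. The second term is what basis pursuit needs when the phases are known. When $K$ is proportional to $N$, a number of signals independent of $N$ suffices wherever calibrated basis pursuit is stable. Below the line, polynomials of degree up to order $K^2/M$ cannot even detect sparse signals. The algorithm applies the two penalties of quadratic basis pursuit one after the other instead of weighting them.
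\end{abstract}

\section{Introduction}
In compressed sensing, a $K$-sparse vector $x\in\CC^N$ is recovered from $M$ linear measurements by minimizing its $\ell_1$ norm. This method, basis pursuit, succeeds when $\delta=M/N$ and $\rho=K/M$ lie below the Donoho--Tanner curve \cite{DT}. For complex data and $K=o(N)$ the curve becomes $M\sim K\log(N/K)$ \cite{CAMP}. If only magnitudes are observed, one can lift $x$ to $xx^*$ and minimize the trace \cite{CSV}. Quadratic basis pursuit \cite{Ohl} adds $\lambda$ times the $\ell_1$ norm of the lifted matrix. For flat signals it needs about $\min\{K^2,N\}$ measurements, up to logarithms, whatever the weight $\lambda$ \cite{LV,Oym}.

Bilen, Puy, Gribonval and Daudet \cite{Bal,TSP} extended the lifting to phase calibration, in which the same sensors observe several signals:
\begin{equation}\label{model}
Y=\Diag(d)\,AX,\qquad X=[x_1,\dots,x_L]\in\CC^{N\times L},\qquad |d_i|=1 .
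\end{equation}
The matrix $A\in\CC^{M\times N}$ is known, and $d$ and $X$ are not. In \cite{Bal} they computed the admissible values of $\lambda$ numerically and found that the trace is almost never needed. In \cite{TSP} they saw the lifted program stop improving at about $L=6$, short of the Donoho--Tanner curve. Their unlifted program fails for $M<N$ when the phases are spread over the whole circle. These experiments leave a basic question open. How many signals make calibration possible, and can it be done with the sensors that a calibrated system would need?

Later guarantees do not answer it. Least squares \cite{LS} needs more sensors than unknowns per signal. The method of Li, Lee and Bresler \cite{LLB} for jointly sparse signals needs a good initial point, which their theory supplies when $M\gtrsim K^2$. The global guarantees of \cite{LB} use a square Fourier matrix, and the evidence for message passing in \cite{Sch} is numerical. For $L=1$, Mondelli and Montanari \cite{MM} proved that weak recovery begins exactly at $M=N$. For real models with several hidden directions, a threshold for first-order methods was derived in \cite{Tro}, and Defilippis et al.\ \cite{Def} conjectured that a spectral method with matrix-valued weights attains it. The proofs in \cite{Def,KZM} require the weights to commute. In phase calibration they do not commute, and they are singular.

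In this paper we locate the transition. Theorem~\ref{main} gives exact recovery in polynomial time as soon as $M$ exceeds both $N/L$ and the requirement of calibrated basis pursuit, with no loss in either constant. Theorem~\ref{it} shows that $ML=N$ is the information-theoretic threshold for unstructured signals and every fixed $L$. Theorem~\ref{ld} shows that sparsity does not move this threshold for low-degree polynomials when $M\ll K^2$. The trace, which appeared useless in \cite{Bal}, is the term that profits from additional signals.

Several ingredients have precedents. Eliminating the signal to obtain a quadratic form in the phases is the idea of PhaseCut \cite{WDM}, and the weights in \eqref{ray} below are a singular limit of those in \cite{MM,Def}. The program \eqref{prog} is that of \cite{GCD,TSP}, with its normalization replaced by an anchor computed from the data, as in \cite{BR,GS}. The random matrix analysis rests on a theorem of Bandeira, Boedihardjo and van Handel \cite{BBvH}.

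Throughout, $A$ has independent standard complex Gaussian entries. The rows of $A$ and $Y$ are $a_i$ and $y_i$, and the columns of $Y$ are $Y_\ell$. We write $\ip UV=\Tr U^*V$, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\circ$ for the entrywise product. The number $\eps\in(0,1/2)$ is fixed, and the positive constants $c,C$ depend only on it unless stated otherwise. Limits are taken as $N\to\infty$, and w.h.p.\ means with probability tending to one. Standard bounds on singular values of Gaussian matrices, nets and concentration \cite{Ver} are used without comment.

\section{An Algorithm to Calibrate Down to the Threshold}\label{sec:alg}

\begin{algorithm}[!t]
\caption{\textbf{Seq-Cal}: recover $X$ from $A$ and $Y$, given $K$ and $\eps$}
\label{alg}
\begin{algorithmic}[1]
\STATE Split the sensors evenly into $q=\lceil 8/\eps\rceil$ groups $J_0,\dots,J_{q-1}$
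\FOR{$f=1,\dots,q-1$}
\STATE Compute $\hat X$ from the sensors outside $J_0\cup J_f$ (from $\lfloor0.9N\rfloor$ of them if there are more)
\STATE Soft-threshold each column $\hat x_\ell$ at level $(NKL)^{-1/4}\|\hat x_\ell\|$ to obtain $\check X^f$
\ENDFOR
\IF{$L\le\log(N/K)$}
\STATE Solve \eqref{prog} on the sensors in $J_0$, with normalization $\ip{\check X^1}{Z}=1$
\ELSE
\STATE Set $w^f_i=\sign(a_i\check X^fy_i^*)$ for $i\in J_0\cup J_f$
\STATE Multiply each $w^f$ by a unit scalar so that $\sum_{i\in J_0}\overline{w^1_i}w_i^f\ge0$
\STATE Set $w=w^1$ on $J_0$ and $w=w^f$ on $J_f$
\STATE Solve \eqref{prog} on all sensors, with normalization $\sum_i\bar w_i\|y_i\|^2t_i=1$
\ENDIF
\RETURN $Z/\|t\|_\infty$
\end{algorithmic}
\end{algorithm}

The method is given in Algorithm~\ref{alg}. Its first step computes an estimate $\hat X$ from $m\le0.9N$ sensors. In describing and analyzing this step, $A$ and $Y$ contain only those $m$ rows.

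If $L\le\log^4N$, choose $F$ with $FF^*=(Y^*Y/m)^{-1}$. Let $\tilde Y=YF$ have rows $\tilde y_i$, and put $\xi_i=\|\tilde y_i\|^2$. Let $t\in\CC^m$ maximize the Rayleigh quotient
\begin{equation}\label{ray}
\frac{\sum_i(\xi_i-1)|t_i|^2}{N\,\|A^+\Diag(t)\tilde Y\|_F^2},
\qquad\text{and set}\quad \hat X=A^+\Diag(t)\tilde YF^* ,
\end{equation}
where $A^+=A^*(AA^*)^{-1}$. The squared norm in the denominator is the least trace of a lifted signal consistent with the calibration $t$. If $L>\log^4N$, a first-order version suffices. Let $t$ be a top unit eigenvector of
\begin{equation}\label{had}
H=AA^*\circ\Omega,\qquad \Omega_{ik}=y_ky_i^*\ \ (i\ne k),\quad\Omega_{ii}=0,
\qquad\text{and set}\quad \hat X=A^*\Diag(t)Y .
\end{equation}
The last step is the convex program
\begin{equation}\label{prog}
\min_{Z,t}\ \|Z\|_1\quad\text{subject to}\quad AZ=\Diag(t)Y\ \text{ and one linear normalization.}
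\end{equation}
Thus the algorithm solves a bounded number of eigenvector problems and one second-order cone program.

Let $\Sigma=X^*X$. The effective number of signals is $r=L$ if $L\le\log^4N$, and $r=(\Tr\Sigma)^2/\Tr\Sigma^2$ otherwise. It is $(1+o(1))L$ whenever $\|\Sigma-I\|\to0$. We also define
\[
\mu(A)=\min\Big\{\|Ah\|:\ \|h\|=1,\ \ \real\sum_{j\le K}h_j+\sum_{j>K}|h_j|\le0\Big\}.
\]
The bound $\mu(A)\ge c\sqrt M$ is the usual condition for stable recovery by basis pursuit with known phases \cite{CRPW}. The law of $\mu(A)$ is unchanged if another support or other signs are used.

\begin{theorem}\label{main}
Let $X$ and $d$ be deterministic, and suppose that the following conditions hold.
\begin{itemize}
\item[\textbf{C1:}] $2\le L\le N/20$, $N^\eps\le M\le N/\eps$, the columns of $X$ are $K$-sparse, and $\eps I\preceq\Sigma\preceq I/\eps$.
\item[\textbf{C2:}] $Mr\ge(1+\eps)N$.
\item[\textbf{C3:}] Either (a) $K/N\to0$ and $M\ge(1+\eps)K\log(N/K)$,\\ or (b) $L\to\infty$, $\eps N\le K\le M/(1+\eps)$ and $\E\mu(A)\ge\eps\sqrt M$.
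\end{itemize}
Then w.h.p.\ Algorithm~\ref{alg} returns $X$ exactly, up to a global phase.
\end{theorem}

The phases then follow from \eqref{model}. The proof uses six lemmas. The first two show that $\hat X$ is informative as soon as $mr>N$, and the third that thresholding makes it accurate enough to calibrate other sensors. The last three analyze \eqref{prog}.

Let $\cW=\sum_kg_kW_k$, with Hermitian $n\times n$ coefficients and independent real standard Gaussians $g_k$. Put $\cS(\Xi)=\E\,\cW\Xi\cW$ and $\sigma^2=\|\cS(I)\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\cW$. For a deterministic Hermitian $W_0$, the free model of $W_0+\cW$ is $W_0\otimes1+\sum_kW_k\otimes s_k$, where the $s_k$ are free semicircular operators. By \cite[Theorem 2.1]{BBvH}, with probability at least $1-e^{-x^2}$ every eigenvalue of $W_0+\cW$ is within
\begin{equation}\label{bbvh}
C\big(\sqrt{v\sigma}\,\log^{3/4}n+vx\big)
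\end{equation}
of the spectrum of the free model. Recall that the inertia of a Hermitian matrix is its number of positive, negative and zero eigenvalues.

\begin{lemma}\label{dyson}
Fix $a>0$, and let $n\le N^3$, $\sigma\le C$ and $v\le N^{-a}$. Let $\Gamma$ and $E$ be deterministic and Hermitian, with $\Gamma$ invertible and $\|E\|\le N^{-a}$. Put $\cT(\Xi)=\cS(\Gamma\Xi\Gamma)$, and suppose that $\|\Gamma\|$ and $\sum_{k\ge0}\|\cT^k(I)\|^{1/2}$ are at most $N^{o(1)}$. Then for each unit vector $b$, with probability at least $1-N^{-10}$, the matrix $\cH=\Gamma^{-1}+\cS(\Gamma)+\cW+E$ has the inertia of $\Gamma$, and $|b^*(\cH^{-1}-\Gamma)b|\le N^{-a/4}$.
\end{lemma}

\begin{pf}{Lemma~\ref{dyson}}
For $u\in[0,1]$ and $\alpha=\pm N^{-a/4}$, put
\[
\cH_u=\Gamma^{-1}+u^2\cS(\Gamma)+u\cW+uE,\qquad
\mathcal B_u=\begin{bmatrix}\cH_u&b\\ b^*&b^*\Gamma b+\alpha\end{bmatrix}.
\]
First let $E=0$. As in Lehner's work \cite{Leh}, realize $s_k=l_k+l_k^*$ on Fock space, where $l_k^*l_k=1$ and $l_j^*l_k=0$ for $j\ne k$. The operator $\cL=u\sum_kW_k\otimes l_k$ satisfies $\cL^*(\Xi\otimes1)\cL=u^2\cS(\Xi)\otimes1$. Hence the free model of $\cH_u$ equals
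\[
(1+\cL^*\Gamma)\,\Gamma^{-1}(1+\Gamma\cL),\qquad\text{and}\qquad \|(\Gamma\cL)^k\|^2\le\|\cT^k(I)\| .
\]
By the Neumann series, this model has an inverse of norm at most $N^{o(1)}$. Moreover,
\[
\|\cL^*(\Gamma b\otimes1)\|^2\le\|\cS(\Gamma bb^*\Gamma)\|\le v^2\|\Gamma\|^2 .
\]
So $(1+\cL^*\Gamma)^{-1}(b\otimes1)$ is within $N^{-a+o(1)}$ of $b\otimes1$, and the Schur complement in the free model of $\mathcal B_u$ is within $N^{-a+o(1)}$ of $\alpha$. Both free spectra are therefore at distance at least $N^{-a/4-o(1)}$ from zero.

With $x=\log N$, the error \eqref{bbvh} is at most $N^{-a/2+o(1)}$, and restoring $E$ adds at most $N^{-a}$. Take a union bound over a grid of values of $u$ of mesh $N^{-a}$, and use $\|\cW\|\le C$, which also follows from \eqref{bbvh}. We find that $\cH_u$ and $\mathcal B_u$ are invertible for all $u$, so their inertias do not depend on $u$. In particular $b^*\Gamma b+\alpha-b^*\cH_1^{-1}b$ has the sign of its value at $u=0$, which is $\alpha$. The two choices of $\alpha$ give the bound.
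\end{pf}

Replacing $t_i$ by $t_id_i$ removes $d$ from \eqref{ray}, \eqref{had} and \eqref{prog}, so the proofs of the remaining lemmas take $d=\mathbf 1$. Let $Q=X\Sigma^{-1/2}$, and complete it to a unitary matrix $[Q,Q_\perp]$. Then $B=AQ$, with rows $b_i$, and $G=AQ_\perp$ are independent Gaussian matrices. We write $\kappa=mL/N$.

\begin{lemma}\label{spec}
Let $L$ and $\Sigma$ be as in \textbf{C1}, with no sparsity assumed. If $cN^\eps\le m\le0.9N$ and $mr\ge(1+\eps/2)N$, then w.h.p.
\begin{equation}\label{corr}
|\ip X{\hat X}|^2\ge c\,\kappa\,\|\hat X\|_F^2>0 .
\end{equation}
\end{lemma}

\begin{pf}{Lemma~\ref{spec}}
Almost surely $\hat X\ne0$. We treat the two definitions of $\hat X$ separately.

\textbf{Case 1: $L\le\log^4N$.} Here $\delta=m/N$, and $\approx$ denotes an error of at most $N^{-c}$ in operator norm. The estimate does not depend on the choice of $F$, so we take $F=\Sigma^{-1/2}(B^*B/m)^{-1/2}$. Then w.h.p.\ $XF\approx Q$, $\|F\|\le C$, and $\tilde y_i\approx b_i$ for all $i$.

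\emph{Scalar parameters.} Let $\xi$ have the Gamma$(L)$ law, which is that of $\|b_i\|^2$. For $p>0$ put
\[
g=\frac1{1+p},\qquad \tau=1-\frac1\xi,\qquad \beta=\frac{\tau}{1-g\tau}=\frac{\xi-1}{g+(1-g)\xi},
\]
\[
z=\frac1g+\frac\delta L\,\E\Big[\beta-\frac{L-1}g\Big],\qquad
\zeta=\frac\delta L\,\E[\xi\beta],\qquad
\varrho=\frac\delta L\,\E[g^2\beta^2+L-1].
\]
Let $f(p)=1-z$. Taking expectations in $g\beta+(1-g)\xi\beta=\xi-1$ gives $f=p(\zeta-1)$. Differentiation gives $f'=\varrho-1\ge-1$. Since $|g\beta|=|\tau|/(1+p-\tau)$ decreases with $p$, the function $f$ is concave. Since $\beta\ge-1/g$, we have $z\ge(1+p)(1-\delta)\ge0.1$, so $f>0$ forces $p\le10\delta$.

Next, $(\xi-1)-p(\xi-1)^2\le\beta\le\xi-1$. We have $\E\xi(\xi-1)=L^2$ and $\E\xi(\xi-1)^2=L^3+L^2+L\le2L^3$. Therefore
\[
\kappa(1-2pL)\le\zeta\le\kappa .
\]
This is where $\kappa>1$ is used. At $p_*=(1-1/\kappa)/(4L)$ we get $f(p_*)\ge\delta(1-1/\kappa)^2/8\ge4c_0\delta$, for a constant $c_0>0$. Define $p_*<p_0<p_1\le10\delta$ by
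\[
f(p_0)=2c_0\delta,\qquad f(p_1)=c_0\delta .
\]
The bound $f'\ge-1$ gives $p_0\ge2c_0\delta$, and concavity gives $f'\le-c_0/5$ at both points. Hence, at both points,
\begin{equation}\label{par}
1<\zeta\le2,\qquad\varrho\le1-c_0/5,\qquad 1/g\le10,\qquad 1/(1-g)\le CL .
\end{equation}

\emph{A quadratic form.} Fix $p\in\{p_0,p_1\}$ and $\chi\in\{0,2\}$, and let $\tau_i,\beta_i$ be the values of $\tau,\beta$ at $\xi_i$. Write $Z=XFR+Q_\perp W$ with $R\in\CC^{L\times L}$, and $t_i=u_i\sqrt{N/\xi_i}$. Let $\Upsilon$ have rows $\tilde y_i/\sqrt{\xi_i}$. Consider
\[
\mathcal Q(Z,t)=z\|Z\|_F^2-\frac1N\sum_i(\xi_i-1)|t_i|^2+\frac\chi L|\Tr R|^2
\quad\text{on the space}\quad AZ=\Diag(t)\tilde Y .
\]
With a multiplier $V\in\CC^{m\times L}$, its Lagrangian is the Hermitian form
\begin{gather*}
\cH(W,V,u)+\frac2{\sqrt N}\real\ip V{\tilde YR}+z\|XFR\|_F^2+\frac\chi L|\Tr R|^2,\\
\cH(W,V,u)=z\|W\|_F^2-\sum_i\tau_i|u_i|^2+2\real\ip V{GW/\sqrt N-\Diag(u)\Upsilon}.
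\end{gather*}
The $mL$ constraints are independent, because $G$ has full row rank. So the Lagrangian has the inertia of $\mathcal Q$ plus $mL$ positive and $mL$ negative eigenvalues.

We condition on $B$ and apply Lemma~\ref{dyson} to $\cH$. The Gaussian part $\cW$ is the term containing $G$, for which $\sigma\le1$ and $v^2\le2L/N$. Let $\Gamma^{-1}$ be the form
\[
g^{-1}\|W\|_F^2-g\|V\|_F^2-\sum_i\tau_i|u_i|^2-2\real\ip V{\Diag(u)\Upsilon}.
\]
For each sensor it has $L-1$ eigenvalues $-g$ and one block $-\left[\begin{smallmatrix}g&1\\1&\tau_i\end{smallmatrix}\right]$, whose determinant is negative. So $\Gamma$ has exactly $mL$ negative eigenvalues, and $\|\Gamma\|\le CL$ by \eqref{par}. With $P_i=\tilde y_i^*\tilde y_i/\xi_i$, the diagonal block of $\Gamma$ on the $i$th row of $V$ is
\[
\Gamma_i=\beta_iP_i-g^{-1}(I-P_i)=-\frac Ig+\frac{\tilde y_i^*\tilde y_i}{g\,(g+(1-g)\xi_i)} .
\]
As a function of $\tilde y_i$, it has norm and Lipschitz constant at most $N^{o(1)}$. Replacing $\tilde y_i$ by $b_i$ and applying Chebyshev's inequality entrywise gives, w.h.p.,
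\[
\frac1N\sum_i\Gamma_i\approx(z-1/g)I,\qquad\frac1N\sum_i\Gamma_i^2\approx\frac{\varrho}{g^2}I .
\]
The form $\cS(\Gamma)$ is $g(1-L/N)\|V\|_F^2+N^{-1}\sum_i\Tr W\Gamma_iW^*$. Therefore $\cH\approx\Gamma^{-1}+\cS(\Gamma)+\cW$. If $\Pi_W$ and $\Pi_V$ are the coordinate projections, then
\[
\cT(I)\preceq CL^2(\Pi_W+\Pi_V),\qquad\cT(\Pi_W)\preceq g^2\Pi_V,\qquad\cT(\Pi_V)\preceq(\varrho+o(1))g^{-2}\Pi_W .
\]
The map $\cT$ preserves the semidefinite order, so $\|\cT^k(I)\|\le CL^2(1-c)^k$ by \eqref{par}. Lemma~\ref{dyson} now shows that $\cH$ is invertible with exactly $mL$ negative eigenvalues.

It follows that $\mathcal Q$ has as many negative and zero eigenvalues as the Schur complement of $\cH$ in the Lagrangian. Apply the second assertion of Lemma~\ref{dyson} to $O(L^4)$ vectors and polarize. Up to $\approx$, the Schur complement is
\[
z\|R\|_F^2+\frac\chi L|\Tr R|^2-\frac1N\sum_i\tilde y_iR\,\Gamma_iR^*\tilde y_i^* .
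\]
Write $R=\vartheta I+R_0$ with $\Tr R_0=0$. A uniform unit row vector $e$ satisfies
\begin{equation}\label{sph}
\E|eRe^*|^2=|\vartheta|^2+\frac{\|R_0\|_F^2}{L(L+1)},\qquad
\E\|eR(I-e^*e)\|^2=\frac{\|R_0\|_F^2}{L+1}.
\end{equation}
The length and direction of $b_i$ are independent. Averaging as before, the Schur complement is, up to $\approx$,
\begin{equation}\label{schur}
(z-\zeta+\chi)L|\vartheta|^2+\Big(z+\frac{\kappa/g-\zeta}{L+1}\Big)\|R_0\|_F^2 .
\end{equation}
The second coefficient is at least $z\ge0.1$.

For $p=p_1$ and $\chi=0$ we have $z-\zeta\le-c_0\delta\le-c_0/L$. So $\mathcal Q$ takes a negative value, and the maximum of \eqref{ray} exceeds $z(p_1)$. For $p=p_0$ and $\chi=2$, both coefficients in \eqref{schur} are at least $0.1$, so $\mathcal Q$ is positive definite. Evaluating it at the maximizer $t$ and $Z=A^+\Diag(t)\tilde Y$ gives
\[
\frac2L|\Tr R|^2\ge\big(z(p_1)-z(p_0)\big)\|Z\|_F^2=c_0\delta\|Z\|_F^2 .
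\]
Finally, $\ip X{\hat X}=\ip{XF}Z=\Tr R+o(1)\|Z\|_F$ and $\|\hat X\|_F\le C\|Z\|_F$. This proves \eqref{corr}.

\textbf{Case 2: $L>\log^4N$.} After a unitary change of columns, $\Sigma$ is diagonal. We have $H=BB^*\circ\Omega+GG^*\circ\Omega$. Let $e=\mathbf 1/\sqrt m$ and $E_i=b_i^*b_i-I$. For $i\ne k$,
\[
(BB^*\circ\Omega)_{ik}=\Tr\Sigma+\Tr\Sigma E_i+\Tr\Sigma E_k+\Delta_{ik},\qquad\Delta_{ik}=\Tr E_k\Sigma E_i .
\]
The two middle terms are centered with variance $O(L)$. The identity $\E[\Tr(UE_i)E_i]=U$ gives $\E|\Delta_{12}|^2=L\Tr\Sigma^2$ and $\E\Delta_{12}\Delta_{23}\Delta_{34}\Delta_{41}=L\Tr\Sigma^4$. Set $\Delta_{ii}=0$, and bound the closed walks with a repeated index by H\"older's inequality and Gaussian hypercontractivity. This yields $\E\Tr\Delta^4\le C(m^4L^2+m^3L^4)=o(m^4L^4)$. Hence w.h.p.
\[
\|BB^*\circ\Omega-m(\Tr\Sigma)ee^*\|=o(mL).
\]

By Bartlett's decomposition, $GG^*=(T_0+T)(T_0+T)^*$. Here $T$ is strictly lower triangular with standard Gaussian entries, and $T_0$ is diagonal with $(T_0)_{ii}^2\sim\text{Gamma}(N-L-i+1)$. W.h.p.\ both $\|T\|$ and $\|T_0-\sqrt{N-L}\,I\|$ are at most $C\sqrt m$. So the off-diagonal part of $GG^*$ is $\sqrt{N-L}\,(T+T^*)+E$, where $E$ has zero diagonal and $\|E\|\le Cm$. In terms of the columns $B_\ell$ of $B$,
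\[
E\circ\Omega=\sum_\ell\Sigma_{\ell\ell}\Diag(B_\ell)^*E\Diag(B_\ell).
\]
Given $G$ and the moduli of the entries of $B$, the summands are independent and centered, and w.h.p.\ their norms are at most $Cm\log N$. The matrix Hoeffding inequality \cite{Tropp} gives $\|E\circ\Omega\|\le Cm\sqrt L\log^{3/2}N=o(mL)$. Altogether,
\[
\frac H{m\Tr\Sigma}=ee^*+s\cW+o(1),\qquad
\cW=\frac{(T+T^*)\circ\Omega}{\sqrt{m\Tr\Sigma^2}},\qquad s^2=\frac{N-L}{mr}\le\frac1{1+\eps/2}.
\]

Since $L\gg\log N$, w.h.p.\ $\|y_i\|^2=(1+o(1))\Tr\Sigma$ and $b_i\Sigma^2b_i^*=(1+o(1))\Tr\Sigma^2$ for all $i$. Given $b_i$, the $\Omega_{ik}$ with $k\ne i$ are independent Gaussians of variance $b_i\Sigma^2b_i^*$. Hence, for $B$ in an event of probability $1-o(1)$, the Gaussian matrix $\cW$ has $\cS(I)=I+o(1)$ and $v^2\le C\log N/m$.

Apply Lemma~\ref{dyson} to $-\cW$ with $\Gamma=gI$, for a fixed $g\in(0,1)$. It shows that $\cH=g^{-1}I+g\cS(I)-\cW$ is positive definite and that $e^*\cH^{-1}e=g+o(1)$. Letting $g$ approach $1$ gives $\lambda_{\max}(\cW)\le2+o(1)$. Now fix $g$ strictly between $(1+\eps/2)^{-1/2}$ and $1$. The form $ee^*-s\cH$ takes the positive value $g^2-sg+o(1)$ at $\cH^{-1}e$. Also $e^*\cW e=o(1)$. So the top eigenvalue $\lambda$ of $H/(m\Tr\Sigma)$ is at least $\max\{s(g+1/g),1\}-o(1)$, and
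\[
|e^*t|^2\ge\lambda-2s-o(1)\ge1-\frac2{g+1/g}-o(1)\ge c .
\]
Thus $|\ip X{\hat X}|=|\sum_it_i\|y_i\|^2|\ge cL\sqrt m$, while $\|\hat X\|_F^2\le\|A\|^2\max_i\|y_i\|^2\le CNL$.
\end{pf}

\begin{lemma}\label{thr}
Under \textbf{C1}--\textbf{C3}, w.h.p.\ each $\check X=\check X^f$ is nonzero and satisfies $\|\check X\|_F^2\le(C/L+o(1))\,|\ip X{\check X}|^2$.
\end{lemma}

\begin{pf}{Lemma~\ref{thr}}
By the choice of $q$ we have $m\ge cM$, and Lemma~\ref{spec} applies. Put $\gamma=NK/(m^2L)$, so that $\sqrt{KL/N}=\kappa\sqrt\gamma$. In case (a), $\gamma\le K/m\to0$. In case (b), $\gamma\le C/L\to0$. Scale so that $\|\hat X\|_F=1$, and let $\theta_\ell$ be the thresholds. Then
\[
|\ip X{\check X-\hat X}|\le\sum_\ell\theta_\ell\|x_\ell\|_1\le C(KL/N)^{1/4}=o(\sqrt\kappa),
\]
so $|\ip X{\check X}|^2\ge c\kappa$.

Both definitions have the form $\hat X=A^*U$, where $U$ is a function of $(AA^*,Y)$. W.h.p.\ $AA^*\succeq cNI$ and $\|B\|^2\le C(m+L)$. Therefore
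\[
\|Q^*\hat X\|_F^2=\|B^*U\|_F^2\le C(m+L)/N=C\kappa(1/L+1/m).
\]
Multiplying $A$ on the right by a unitary that fixes the columns of $X$ preserves the law of $A$ and does not change $U$. Hence, given $Q^*\hat X$ and the column norms, each $n_\ell=(I-QQ^*)\hat x_\ell$ is uniform on a sphere in the range of $Q_\perp$. Its entries have fourth moments at most $C\|\hat x_\ell\|^4/N^2$. Since $(|x|-\theta)_+^2\le|x|^4/\theta^2$, thresholding the vectors $n_\ell$ leaves an expected total energy of at most $C\sqrt{KL/N}=o(\kappa)$. Soft thresholding is nonexpansive, so Markov's inequality gives $\|\check X\|_F^2\le\kappa(C/L+o(1))$ w.h.p.
\end{pf}

\begin{lemma}\label{few}
Assume \textbf{C1}, $K/N\to0$ and $L\le\log(N/K)$. Let $\check X\ne0$ be deterministic, with $\|\check X\|_F\le C|\ip X{\check X}|$. With $m\ge cN/L$ sensors and the normalization $\ip{\check X}Z=1$, w.h.p.\ the unique solution of \eqref{prog} is a multiple of $(X,\bar d)$.
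\end{lemma}

\begin{pf}{Lemma~\ref{few}}
Scale so that $\ip{\check X}X=1$. Let $X+H$ be feasible with $\|X+H\|_1\le\|X\|_1$. Then $\|H\|_1\le2\sqrt{KL}\|H\|_F$. Write $H=\vartheta X+H_0$ with $H_0\perp X$. From $\ip{\check X}H=0$ we get $|\vartheta|\le C\|H_0\|_F$, so $\|H\|_F^2\le CL\|H_0\|_F^2$. Each $a_iH$ is parallel to $a_iX$, so the quadratic form
\[
\Phi(H)=\frac1m\sum_i\big\|a_iH\Sigma^{-1/2}\big(I-b_i^*b_i/\|b_i\|^2\big)\big\|^2
\]
vanishes at $H$. Let $\Phi_0$ be the expected form. If $H\Sigma^{-1/2}=QR+Q_\perp W$ and $R_0$ is the traceless part of $R$, then \eqref{sph} gives
\[
\Phi_0(H)=\frac{L-1}L\|W\|_F^2+\frac L{L+1}\|R_0\|_F^2\ge c\|H_0\|_F^2\ge\frac cL\|H\|_F^2 .
\]
At a fixed matrix of unit Frobenius norm, the summands of $\Phi$ have bounded subexponential norm. By Bernstein's inequality and a net, w.h.p.\ the restriction of $\Phi-\Phi_0$ to any $2KL$ entries has norm at most $\eta=C\sqrt{KL\log(eN/K)/m}$. Split $H$ into blocks of $KL$ entries of decreasing modulus. The norms of the blocks sum to at most $3\|H\|_F$, so $\Phi_0(H)\le9\eta\|H\|_F^2$. Since $L^2\eta^2\le C(K/N)\log^5(N/K)\to0$, we conclude that $H=0$.
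\end{pf}

In the next two lemmas all $M$ sensors are used. We may assume $K\ge N^{\eps/2}$, because increasing $K$ to this level preserves \textbf{C1} and \textbf{C3}. Let $S_\ell$ be a set of size $K$ that contains the support of $x_\ell$. Put $k=\lfloor c_1K\rfloor$, for a small constant $c_1$. In both cases of \textbf{C3} we have $M\ge(1+\eps)K$ and $K\log(N/K)\le CM$, so $M^{-1}\log\binom Nk$ is small when $c_1$ is. For all sufficiently small fixed $\theta>0$, a union bound gives the following w.h.p.
\begin{itemize}
\item[\textbf{E1:}] For all $\ell$, all column sets $T$ with $|T|\le k$, and all row sets $J$ with $|J|\ge(1-2\theta)M$, the singular values of $A_{J,S_\ell\cup T}$ lie in $[c\sqrt M,C\sqrt M]$.
\end{itemize}
Constants do not depend on $\theta$ unless it appears as a subscript. Given $\ell$ and $h\in\CC^N$, write $h=h'+h''$, where $h'$ keeps the entries on $S_\ell$ and the $k$ largest other entries. Splitting $h''$ into blocks of $k$ entries gives
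\begin{equation}\label{tail}
\|h''\|+\|Ah''\|/\sqrt M\le C\|h_{S_\ell^c}\|_1/\sqrt K .
\end{equation}

\begin{lemma}\label{cert}
Under \textbf{C1} and \textbf{C3}, w.h.p.\ there are vectors $\lambda_\ell$ with $\|\lambda_\ell\|\le C\sqrt{K/M}$ such that, for all $\ell$ and $h$,
\begin{equation}\label{dual}
\|x_\ell+h\|_1-\|x_\ell\|_1\ge\real\ip{\lambda_\ell}{Ah}+c\|h_{S_\ell^c}\|_1 .
\end{equation}
\end{lemma}

\begin{pf}{Lemma~\ref{cert}}
Drop the index $\ell$. Let $\varsigma$ be supported on $S$, with entries of modulus one there that agree with the signs of $x$. Put $\varphi(h)=\real\ip\varsigma h+\|h_{S^c}\|_1$. This is a lower bound for the left side of \eqref{dual}.

We first show that $\E\mu(A)\ge c\sqrt M$ also in case (a). Let $\lambda=A_S(A_S^*A_S)^{-1}\varsigma_S$ and $\nu=A^*\lambda$. Then $\nu_S=\varsigma_S$, and $\|\lambda\|^2\le(1+o(1))K/M$ w.h.p. Given $A_S$, the other entries of $\nu$ are complex Gaussians of variance $\|\lambda\|^2$. Fix $\eta\in(0,1)$ with $(1-\eta)^2(1+\eps)>1$. Conditionally on such an $A_S$,
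\[
\E\sum_{j\notin S}(|\nu_j|-1+\eta)_+^2\le N\|\lambda\|^2e^{-(1-\eta)^2/\|\lambda\|^2}=o(K).
\]
So w.h.p., for all $h$,
\[
\varphi(h)\ge\eta\|h_{S^c}\|_1-C\sqrt{K/M}\,\|Ah\|-o(\sqrt K)\|h\| .
\]
By \textbf{E1} and \eqref{tail}, $\|h\|\le C\|Ah\|/\sqrt M+C\|h_{S^c}\|_1/\sqrt K$. Together these bounds give $\|Ah\|\ge c\sqrt M\|h\|$ whenever $\varphi(h)\le0$, as claimed.

The function $\mu$ is $1$-Lipschitz. So in both cases this last inequality holds with probability $1-e^{-cM}$, and hence w.h.p.\ for all $\ell$. Given any $h$, apply it to $h-\varphi(h)_+\varsigma/K$. Since $\|A\varsigma\|\le C\sqrt{MK}$, we obtain
\[
\sqrt K\|h\|\le C\sqrt{K/M}\,\|Ah\|+C\varphi(h)_+ .
\]
We also have $\|h_{S^c}\|_1-\varphi(h)\le\sqrt K\|h\|$. Considering the two signs of $\varphi(h)$, we find for some $c\in(0,1)$ that
\[
\varphi(h)-c\|h_{S^c}\|_1+C\sqrt{K/M}\,\|Ah\|\ge0 .
\]
The function $\varphi(h)-c\|h_{S^c}\|_1$ is convex, and the sum is minimized at $h=0$. The sum rule for subdifferentials gives \eqref{dual}.
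\end{pf}

\begin{lemma}\label{many}
Assume \textbf{C1}, \textbf{C3} and $L\to\infty$. Let $w$, which may depend on $A$, have entries of modulus one and satisfy $\min_{|\omega|=1}\|w-\omega\bar d\|^2=o(M)$ w.h.p. With the normalization $\sum_i\bar w_i\|y_i\|^2t_i=1$, w.h.p.\ the unique solution of \eqref{prog} is a multiple of $(X,\bar d)$.
\end{lemma}

\begin{pf}{Lemma~\ref{many}}
We may take $\omega=1$. Let $\lambda_\ell$ be the vector of least norm satisfying \eqref{dual}, or zero if there is none, and put $\Lambda=[\lambda_1,\dots,\lambda_L]$. For a unitary $V$, replacing $A$ by $VA$ preserves its law and replaces $(Y,\Lambda)$ by $(VY,V\Lambda)$. W.h.p.\ $\|Y\|\le C(\sqrt M+\sqrt L)$ and $c\sqrt M\le\|Y_\ell\|\le C\sqrt M$. Let $\psi=\sqrt{\theta\log(e/\theta)}$. Below, $I$ ranges over the row sets of size $\lceil\theta M\rceil$, and $J$ is its complement. Three further properties hold w.h.p.
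\begin{itemize}
\item[\textbf{E2:}] For all $\ell$ and $I$, $\ c_\theta\sqrt M\le\|(Y_\ell)_I\|\le C\psi\sqrt M$ and $\|(\lambda_\ell)_I\|\le C\psi\sqrt{K/M}$.
\item[\textbf{E3:}] The sum $\sum_i|\Psi_{ii}-\Tr\Psi/M|$ is $o(ML)$ for $\Psi=YY^*$, and $o(L\sqrt K)$ for $\Psi=Y\Lambda^*$.
\item[\textbf{E4:}] Let $\mathcal C_{\ell,J}$ be the union over $|T|\le k$ of the ranges of $A_{J,S_\ell\cup T}$. For all $J$, and all $s\in\CC^J$ with $\|s\|_\infty\le1/c_\theta$ and mean $s_0$,
\[
\mathcal F_J(s):=\sum_\ell\dist\big(s\circ(Y_\ell)_J,\ \mathcal C_{\ell,J}\big)\ge cL\|s-s_0\mathbf 1\|-\theta L\sqrt M .
\]
\end{itemize}
Property \textbf{E2} holds because each $Y_\ell$ and each $\lambda_\ell$ has a uniform direction. For \textbf{E3}, the law of $\Psi$ is invariant under unitary conjugation, and a uniform unit vector $e$ satisfies $\E|e^*\Psi e-\Tr\Psi/M|^2\le\|\Psi\|_F^2/M^2$. So the conditional mean of the sum, given the orbit of $\Psi$, is at most $\|\Psi\|_F$. In the two cases this is at most $\|Y\|\|Y\|_F=o(ML)$ and $\|Y\|\|\Lambda\|_F=o(L\sqrt K)$.

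To prove \textbf{E4}, fix $J$ and $s$. Every subspace in $\mathcal C_{\ell,J}$ contains $(Y_\ell)_J$, so we may subtract the mean and assume $s_0=0$. Fix $A_J$ such that $\|Y_J\|\le C(\sqrt M+\sqrt L)$ and $\min_\ell\|(Y_\ell)_J\|\ge c\sqrt M$. These conditions are invariant under $A_J\mapsto VA_J$, and by \textbf{E1} they hold w.h.p.\ for all $J$. Replacing $A_J$ by $VA_J$, with $V$ Haar distributed, turns $\mathcal F_J(s)$ into
\[
\sum_\ell\dist\big(V^*\Diag(s)V(Y_\ell)_J,\ \mathcal C_{\ell,J}\big).
\]
For a unit vector $e$, the component of $V^*\Diag(s)Ve$ orthogonal to $e$ has a uniform direction in $e^\perp$. Its norm is $\|s\|/\sqrt{|J|}+o(1)$ with probability $1-o(1)$, uniformly in $s$. Take $e$ parallel to $(Y_\ell)_J$. Each subspace in $\mathcal C_{\ell,J}$ has dimension at most $K+k\le(1-c)|J|$, so the uniform direction is at distance at least $c$ from it with probability $1-e^{-cM}$. For small $c_1$ this survives the union bound over $T$. Therefore
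\[
\E_V\mathcal F_J(s)\ge cL\|s\|-o(L\sqrt M).
\]
As a function of $V$ in the Frobenius norm, $\mathcal F_J(s)$ has Lipschitz constant $\mathrm{Lip}\le2\sqrt L\|s\|_\infty\|Y_J\|$. On the unitary group, a deviation of $x$ below the mean has probability at most $\exp(-cMx^2/\mathrm{Lip}^2)$ \cite{Mec}. For $x=\theta L\sqrt M/3$ this is at most $\exp(-c'_\theta M\min\{M,L\})$. It beats a union bound over the sets $J$ and over an $\ell_\infty$ net of $e^{C_\theta M}$ vectors $s$. Both sides of \textbf{E4} are $CL\sqrt M$-Lipschitz in $s$ for the $\ell_\infty$ norm, which proves \textbf{E4}.

We turn to the program. By \textbf{E3}, $\sum_i\bar w_i\|y_i\|^2=(1+o(1))\|Y\|_F^2$ is nonzero, so after scaling $(X,\mathbf 1)$ is feasible. Let $(X+H,\mathbf 1+s)$ be feasible with $\|X+H\|_1\le\|X\|_1$, and put $U=AH=\Diag(s)Y$. Then
\begin{equation}\label{two}
c\sum_\ell\|(h_\ell)_{S_\ell^c}\|_1\le|\ip\Lambda U|,\qquad\sum_i\bar w_i\|y_i\|^2s_i=0 .
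\end{equation}
If $U=0$, then \eqref{two} and \textbf{E1} give $H=0$. Suppose that $U\ne0$. The relations are homogeneous, so we may assume $\sum_\ell\|U_\ell\|=L\sqrt M$. Let $I$ index the $\lceil\theta M\rceil$ largest $|s_i|$. The lower bound in \textbf{E2} gives $\|s_J\|_\infty\le1/c_\theta$.

In the second relation of \eqref{two}, the rows in $I$ contribute at most $\sum_\ell\|(Y_\ell)_I\|\|U_\ell\|\le C\psi ML$. By \textbf{E3} and the assumption on $w$, the rows in $J$ contribute $M^{-1}\|Y\|_F^2\sum_Js_i+o(ML)$. Hence $|\sum_Js_i|\le C\psi M$. Split $\ip\Lambda U=\sum_is_i(Y\Lambda^*)_{ii}$ in the same way, and use $|\Tr Y\Lambda^*|\le CL\sqrt K$. This gives $|\ip\Lambda U|\le C\psi L\sqrt K$. By \eqref{two} and \eqref{tail},
\[
\mathcal F_J(s_J)\le\sum_\ell\|Ah''_\ell\|\le C\psi L\sqrt M .
\]
Now \textbf{E4} and the bound on the mean of $s_J$ give $\|s_J\|\le C\psi\sqrt M$. By \textbf{E3},
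\[
\sum_\ell\|(U_\ell)_J\|\le\Big(L\sum_{i\in J}|s_i|^2\|y_i\|^2\Big)^{1/2}\le C\psi L\sqrt M .
\]
Finally, \textbf{E1} gives $\|Ah'_\ell\|\le C\|A_Jh'_\ell\|$, so $\|U_\ell\|\le C\|(U_\ell)_J\|+C\|Ah''_\ell\|$. Summing over $\ell$ yields $1\le C\psi$, which is false for small $\theta$.
\end{pf}

\begin{pf}{Theorem~\ref{main}}
By passing to subsequences we may assume that the algorithm always takes the same branch.

\textbf{Case 1: $L\le\log(N/K)$.} For large $N$ this occurs only under \textbf{C3}(a). The sensors in $J_0$ are independent of $\check X^1$, and $|J_0|\ge cN/L$ by \textbf{C2}. Lemmas~\ref{thr} and~\ref{few} apply.

\textbf{Case 2: $L>\log(N/K)$.} Then $L\to\infty$. Condition on $\check X^f$ and put $\alpha_f=\ip X{\check X^f}$. For $i\in J_0\cup J_f$, the variable $d_ia_i\check X^fy_i^*=a_i\check X^fX^*a_i^*$ has mean $\alpha_f$ and variance $\|\check X^fX^*\|_F^2$. By Lemma~\ref{thr} this variance is $o(|\alpha_f|^2)$. So w.h.p.\ $w^f$ is within $o(\sqrt M)$ of $\sign(\alpha_f)\bar d$ on $J_0\cup J_f$. The alignment on $J_0$ replaces each $\sign(\alpha_f)$ by $\sign(\alpha_1)+o(1)$, and Lemma~\ref{many} applies.

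In both cases $(Z,t)$ is a nonzero multiple of $(X,\bar d)$, and division by $\|t\|_\infty$ leaves only a global phase.
\end{pf}

\begin{corollary}\label{dt}
Fix $\delta=M/N$ and $\rho=K/M\in(0,1)$ such that $\liminf\E\mu(A)/\sqrt M>0$, and fix $\eta>0$. There is an $L_0$, independent of $N$, with the following property. For each $L\ge L_0$ and all large $N$, given any phases and any $K$-sparse signals with $\eps I\preceq\Sigma\preceq I/\eps$, Algorithm~\ref{alg} succeeds with probability at least $1-\eta$. Here $\eps$ is any constant that is small enough in terms of $\delta$ and $\rho$.
\end{corollary}

Indeed, otherwise there would be instances with $L\to\infty$ and $N/L\to\infty$ whose failure probability exceeds $\eta$, contrary to Theorem~\ref{main}.

\begin{remark}
The hypothesis of Corollary~\ref{dt} concerns only the calibrated problem. The stability boundary of complex basis pursuit, which is the complex Donoho--Tanner curve, is computed by state evolution in \cite{CAMP}. We neither use nor reprove that formula. For $K=o(N)$, the constant in \textbf{C3}(a) is derived directly in Lemma~\ref{cert}.
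\end{remark}

\section{Converse Results}
In this section the $d_i$ are independent and uniform on the unit circle, and $X$ is random with orthonormal columns. We write $\mathbb P$ for the law of $(A,Y)$ under \eqref{model}, and $\mathbb Q$ for the law under which $A$ and $Y$ are independent standard complex Gaussian matrices. The first result needs no computational assumption. The corresponding threshold for $L=1$ is due to \cite{MM}, whose converse also uses second moments.

\begin{theorem}\label{it}
Fix $L\ge2$, and let $X$ be uniform among the matrices with orthonormal columns. Consider estimators $\hat d(A,Y)$ with $\|\hat d\|_\infty\le1$. With constants depending on $\eps$ and $L$:
\begin{enumerate}
\item If $ML\le(1-\eps)N$, every estimator satisfies $\E|\ip{\hat d}d|^2/M^2\le1/M+CN^{-1/2}$.
\item If $ML\ge(1+\eps)N$, a polynomial-time estimator satisfies $|\ip{\hat d}d|\ge cM$ w.h.p.
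\end{enumerate}
\end{theorem}

The joint law of $(AA^*,Y,d)$ is the same for every $X$ with orthonormal columns. So the first assertion also applies to each such $X$, sparse or not, for estimators that use only $(AA^*,Y)$. An estimator that uses sparsity is not covered. For those we use the low-degree method \cite{KWB}.

\begin{theorem}\label{ld}
Let $K\le M$ and $ML\le(1-\eps)N$, with $L$ arbitrary. Let the columns of $X$ have uniformly random disjoint supports of size $K$, with entries of modulus $K^{-1/2}$ and independent uniform phases. Every polynomial $f$ of degree at most $\eps K^2/(4M)$ in the real and imaginary parts of $(A,Y)$ satisfies
\[
|\E_{\mathbb P}f|^2\le(2/\eps)\,\E_{\mathbb Q}|f|^2 .
\]
\end{theorem}

Both proofs use the orthonormal complex Hermite basis of $L^2(\mathbb Q)$. For an $L\times L$ matrix $R$ and a permutation $\pi$ of $\{1,\dots,p\}$, let
\[
\Tr_\pi R=\sum_{\ell_1,\dots,\ell_p}\prod_kR_{\ell_k\ell_{\pi(k)}},\qquad h_p(R)=\frac1{p!}\sum_\pi\Tr_\pi R,\qquad h_0=1 .
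\]
Thus $h_p$ is the complete homogeneous symmetric polynomial in the eigenvalues of $R$.

\begin{lemma}\label{herm}
Consider the expectations of the Hermite polynomials of $(a_i,y_i)$ given $(X,d_i)$. Those that do not vanish identically fall into blocks indexed by $p,p'\ge0$, of degree $2p+2p'$. For two parameters $(X,d_i)$ and $(X',d_i')$, the inner product of these blocks is
\[
(\bar d_id_i')^{p-p'}h_p(R)\overline{h_{p'}(R)},\qquad R=X^*X' .
\]
\end{lemma}

\begin{pf}{Lemma~\ref{herm}}
Since $y_i=d_ia_iX$ and $X^*X=I$, the Hermite generating function has expectation
\[
\E\exp\big(a_iu+\bar a_iu'+y_iv+\bar y_iv'-u^Tu'-v^Tv'\big)=\exp(d_i\,u'^TXv)\exp(\bar d_i\,u^T\bar Xv').
\]
The required expectations are its coordinates in the basis of normalized monomials $z^\alpha/\sqrt{\alpha!}$, where $z=(u,u',v,v')$. Block $(p,p')$ is the product of the terms of orders $p$ and $p'$ in the two exponentials. In this basis, the inner product of two products of variables is the number of ways to match their factors. So the inner product of $(u'^TXv)^p/p!$ and $(u'^TX'v)^p/p!$ is $p!^{-2}\sum_{\pi,\pi'}\Tr_{\pi^{-1}\pi'}R=h_p(R)$. The second exponential gives the conjugate expression.
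\end{pf}

The next inequality supplies the exact constant in Theorem~\ref{it}.

\begin{lemma}\label{cauchy}
If $\|R\|<1$, then $\Theta(R):=\sum_{p\ge0}|h_p(R)|^2\le\det(I-R^*R)^{-L}$.
\end{lemma}

\begin{pf}{Lemma~\ref{cauchy}}
The $h_p$ are the Schur polynomials of the partitions with one row. Adding the other partitions and using Cauchy's identity \cite[I.4]{Mac} gives
\[
\Theta(R)\le\sum_\nu|s_\nu(R)|^2=\exp\sum_{k\ge1}\frac{|\Tr R^k|^2}k .
\]
Let $r_j$ be the eigenvalues of $R$. The Cauchy--Schwarz and Weyl inequalities give $|\Tr R^k|^2\le L\sum_j|r_j|^{2k}\le L\Tr(R^*R)^k$. Summing over $k$ proves the claim.
\end{pf}

\begin{pf}{Theorem~\ref{it}}
Let $X'$ be an independent copy of $X$, and let $R=X^*X'$. This is an $L\times L$ corner of a Haar unitary matrix. So $\det(I-R^*R)$ has the complex Wilks law, that of a product of independent Beta$(N-L-j,L)$ variables for $0\le j<L$. A Beta$(b,L)$ variable has moment of order $-s$ equal to $\prod_{i=0}^{L-1}(b+i)/(b+i-s)$, for $s<b$. Put $n=\lfloor\eps N/(2L)\rfloor$. In the first assertion $(M+n)L\le(1-\eps/2)N$, so Lemma~\ref{cauchy} gives $\E\Theta^{M+n}\le C$.

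Consider the complex measure $f\mapsto\E[d_1\bar d_2f(A,Y)]$. We compute the sum of its squared Hermite coefficients with Lemma~\ref{herm}. Averaging over the phases forces $p'=p+1$ at the first sensor, $p=p'+1$ at the second, and $p=p'$ at the others. So the sum is at most
\[
\E\Big[\Big(\sum_p|h_ph_{p+1}|\Big)^2\Theta^{M-2}\Big]\le\E\big[(\Theta-1)\Theta^{M-1}\big]\le\frac1n\E\Theta^{M+n}\le\frac CN .
\]
The measure has all exponential moments, so it is determined by these coefficients. It therefore has a density with respect to $\mathbb Q$ whose $L^2$ norm is at most $CN^{-1/2}$. In particular, $|\E[d_1\bar d_2f]|\le CN^{-1/2}$ whenever $|f|\le1$. The same holds for every pair of distinct sensors, and expanding $|\ip{\hat d}d|^2$ proves the first assertion.

For the second, compute $\hat X$ as in Algorithm~\ref{alg} with $f=1$, and normalize it to $\|\hat X\|_F=1$. For $i\in J_0$, put $w_i=a_i\hat Xy_i^*$. Given $X$ and $\hat X$, the $d_iw_i$ are independent and identically distributed, with bounded second moment. By Lemma~\ref{spec}, w.h.p.\ their mean has modulus at least $c$. For a large constant $C_1$, discarding the values with $|w_i|>C_1$ changes this mean by at most $c/2$. Set $\hat d_i=\bar w_i/C_1$ for the remaining $i\in J_0$, and $\hat d_i=0$ elsewhere. The law of large numbers completes the proof.
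\end{pf}

\begin{pf}{Theorem~\ref{ld}}
Again let $R=X^*X'$ for an independent copy $X'$. By Lemma~\ref{herm}, the largest ratio $|\E_{\mathbb P}f|^2/\E_{\mathbb Q}|f|^2$ equals
\[
\sum_{n\le\eps K^2/(16M)}T_n,\qquad T_n=\sum_{p_1+\dots+p_M=n}\E\Big|\prod_ih_{p_i}(R)\Big|^2 .
\]
Each product is an average of $\Tr_\pi R$ over a subgroup of the permutations of $\{1,\dots,n\}$, so it suffices to bound $\E|\Tr_\pi R|^2$. Condition on $X$, and let $S$ be the union of its supports. Let $\ell(j)$ and $\ell'(j)$ be the columns of $X$ and $X'$, if any, whose supports contain $j$. With independent uniform phases $\omega_j$,
\[
\Tr_\pi R=K^{-n}\sum_{j_1,\dots,j_n\in S}\ \prod_k\omega_{j_k}\,\mathbf 1\{\ell'(j_k)=\ell(j_{\pi(k)})\}.
\]
Two terms are orthogonal unless their index sequences are rearrangements of each other, and a sequence has at most $n!$ rearrangements. If a sequence has $b$ distinct entries, its indicators all equal one with probability at most $(K/(N-n))^b$. Each successive entry either repeats an earlier one, in at most $n$ ways, or is new, in at most $KL$ ways. Hence
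\[
\E|\Tr_\pi R|^2\le n!\,\Big(\frac L{N-n}+\frac n{K^2}\Big)^n .
\]
There are at most $(M+n)^n/n!$ choices of $(p_i)$. In the range considered, $n\le\eps M/16\le\eps N/16$. Therefore
\[
T_n\le\Big[\Big(1+\frac\eps{16}\Big)\Big(\frac{1-\eps}{1-\eps/16}+\frac\eps{16}\Big)\Big]^n\le(1-\eps/2)^n ,
\]
and the geometric series gives the result.
\end{pf}

\begin{remark}
If $M>2K$, counting dimensions shows that under $\mathbb Q$ almost surely no $K$-sparse $z$ satisfies $|a_iz|=|Y_{i1}|$ for all $i$. So any algorithm that recovers $X$ exactly also distinguishes $\mathbb P$ from $\mathbb Q$. Theorem~\ref{ld} excludes the separation of these laws by polynomials of degree $N^c$ when $M\le K^2N^{-2c}$. This is the customary evidence that no polynomial-time algorithm exists. It is a theorem about polynomials only.
\end{remark}

\section{Conclusions}
For Gaussian sensors, blind phase calibration begins at $M=N/L$. For unstructured signals and fixed $L$ this threshold is information-theoretic. For sparse signals with $M\ll K^2$ it is the threshold for low-degree polynomials. Above it, when $K=o(N)$, exact recovery needs asymptotically no more sensors than basis pursuit needs with known phases. The saturation observed in \cite{TSP} is therefore not a limitation of the calibration problem itself. The question of balance raised in \cite{Bal} has a sequential answer: the trace finds the phases approximately, and the $\ell_1$ norm then makes the solution exact.

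Our analysis is noiseless and uses Gaussian sensors throughout. It does not give the best $L_0$ in Corollary~\ref{dt}, nor the exact recovery curve for fixed $L$ when $K$ is proportional to $N$.

\end{document}
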